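# Closed Forms and Single-Root Equations for the Parameters of the Generalized Gamma Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the power parameter of the generalized gamma (GG) distribution is known, the other two parameters have closed-form estimators. We ask whether this extends to all three parameters and, if not, whether the remaining equations must depend on good initial values. Both answers are negative. No closed-form function of finitely many fixed power and logarithmic moments is consistent for any of the parameters. However, the power parameter can be estimated from an explicit exponential sum that has at most one positive root for every sample. We also write the likelihood equations, with or without right censoring, so that the initial value enters only through weights. These equations never have two roots. From any initial value, solving them once gives a $\sqrt n$-consistent estimator, and solving them twice gives an efficient one.

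**Keywords:** Closed-form estimators; Generalized gamma distribution; Hölder's theorem; Initial values; Random censoring.

## 1. Introduction

The generalized gamma (GG) distribution of Stacy [1] is a standard model for lifetime data. Its density is
$$
f(t\mid\theta)=\frac{\alpha}{\Gamma(\phi)}\mu^{\alpha\phi}t^{\alpha\phi-1}\exp\{-(\mu t)^\alpha\},\qquad t>0,
$$
where $\theta=(\mu,\phi,\alpha)\in\Theta=(0,\infty)^3$. We call $\alpha$ the power parameter. The family contains the Weibull ($\phi=1$) and gamma ($\alpha=1$) distributions, and has the lognormal distribution as a limit.

The likelihood equations may have no root or several [2, 3], so the outcome of an iterative method can depend on its starting point. Achcar, Ramos and Martinez [4] obtained initial values from a marginal posterior mode. They expressed $\phi$ and $\mu$ as explicit functions of $\alpha$, which leaves a numerical search in $\alpha$ alone. Censored observations are set aside at this stage. Their construction suggests a question that we have not seen asked. *Can $\alpha$ be obtained in closed form as well? If not, does the remaining search need a good initial value?*

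Several partial remedies are known. For the gamma distribution there are closed-form estimators [5, 6]. For the GG distribution, the log-moment estimator [7] is unique when it exists, but it requires inverting polygamma functions and can be very inefficient. Song [8] gave elementary equations for complete data whose root is unique with probability tending to one. Noufaily and Jones [9] made each likelihood equation uniquely solvable on its own, and left uniqueness for the system open. The auxiliary equations of Ramos et al. [10] come with a local uniqueness theorem.

The closest general method is that of Ebner et al. [11]. They estimate parameters from Stein identities and iterate optimal test functions to reach efficiency, and we borrow this idea. Their theory assumes identifiability and a factorization into a function of the data and a function of the parameter, which $t^\alpha$ does not admit. For censored data we use weighted hazard equations of the type studied by Hjort [12].

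In this study we prove that no closed-form moment estimator exists (Theorem 1). We then show that the equation
$$
\sum_{i=1}^n\{(y_i-\bar y)^2-\hat\sigma^2\}\,t_i^{\alpha}=0,\qquad y_i=\log t_i,\quad \hat\sigma^2=\frac1n\sum_{i=1}^n(y_i-\bar y)^2,\tag{1}
$$
never has two positive roots (Theorem 2). Its root estimates $\alpha$ with 94% efficiency for Weibull data. The same uniqueness holds for a reweighted form of the likelihood equations, for complete and censored samples and every initial value (Theorems 2 and 3). Two passes give full efficiency (Theorem 4). To our knowledge, these are the first efficient estimating equations for the GG distribution with a uniqueness guarantee for every sample.

Section 2 fixes the notation and Section 3 treats closed forms. Section 4 presents the equations, and Section 5 studies the effect of the initial values. Section 6 compares asymptotic variances, and Section 7 concludes.

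## 2. Classical inference

We work with $Y=\log T$. Its density is $f_\theta(y)=\alpha p_\phi(x)$, where
$$
x=\alpha(y+\log\mu),\qquad p_\phi(x)=\exp(\phi x-e^x)/\Gamma(\phi).
$$
The cumulants of $p_\phi$ are $\kappa_j=\psi^{(j-1)}(\phi)$, where $\psi=\Gamma'/\Gamma$. Put
$$
\zeta_\theta(y)=-f_\theta'(y)/f_\theta(y)=\alpha(\mu^\alpha e^{\alpha y}-\phi).
$$
The scores are
$$
\partial_\mu\log f_\theta=-\frac{\zeta_\theta}{\mu},\qquad
\partial_\phi\log f_\theta=x-\psi(\phi),\qquad
\partial_\alpha\log f_\theta=\frac{1-(y+\log\mu)\zeta_\theta}{\alpha}.\tag{2}
$$

A function has *moderate growth* if its absolute value is at most $K(1+|y|^K+e^{Ky})$ for some $K$. Such functions are square integrable under every $f_\theta$. If $c$ and $c'$ have moderate growth, integration by parts gives the Stein identity
$$
E_\theta[\zeta_\theta(Y)c(Y)-c'(Y)]=0.\tag{3}
$$

Bars denote sample averages. The sample versions of (3) with $c(y)=1$ and $c(y)=y$ are equivalent to the likelihood equations for $\mu$ and $\alpha$. For a nonconstant sample and any $\alpha>0$, they have the unique positive solution
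$$
\phi=\frac{\overline{t^\alpha}}{\alpha\,(\overline{t^\alpha y}-\overline{t^\alpha}\,\bar y)},\qquad
\mu=\left(\phi\big/\overline{t^\alpha}\right)^{1/\alpha}.\tag{4}
$$
These are the likelihood counterparts of the expressions in [4]. For $\alpha=1$ they are the estimators of [5, 6].

Three continuous functions $g_1,g_2,g_3$ on $\mathbb R$ form a *Chebyshev triple* if, for $k=1,2,3$, every nontrivial combination of $g_1,\dots,g_k$ has at most $k-1$ zeros. One example is $(1,y,c)$ with $c$ strictly convex. Another is $\nabla\zeta_\theta$, where $\nabla=(\partial_\mu,\partial_\phi,\partial_\alpha)^\top$. Indeed, its components successively span $e^{\alpha y}$, $1$ and $ye^{\alpha y}$. The following fact is classical [13].

**Lemma 1.** *Let $g$ and $w$ be Chebyshev triples. Let $\nu$ be a nonzero absolutely continuous measure under which all products $g_iw_j$ are integrable. Then no leading principal minor of $\int g\,w^\top d\nu$ vanishes.*

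*Proof.* The minor of order $k$ is the integral of $\det[g_i(y_j)]\det[w_i(y_j)]$ with respect to $\nu^{\otimes k}$ over $y_1<\dots<y_k$. Neither determinant vanishes on this connected set. ∎

## 3. Closed-form estimators

We call a holomorphic function on a connected open subset of $\mathbb C^N$ a *closed form* if it is differentially algebraic. This means that the function and all its partial derivatives generate a field of finite transcendence degree over $\mathbb C$.

This class is wide. It contains the algebraic, exponential, logarithmic and trigonometric functions, the error function and Lambert's function. It is closed under arithmetic, composition and the solution of nondegenerate implicit equations [14]. By Hölder's theorem [15], it does not contain $\Gamma$.

Fix distinct complex numbers $s_0=0,s_1,\dots,s_L$ and an integer $J\ge1$. Let $m(\theta)$ be the vector of moments
$$
m_{lj}(\theta)=E_\theta[T^{s_l}(\log T)^j],\qquad 0\le l\le L,\quad 0\le j\le J,\quad (l,j)\ne(0,0).
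$$
These moments are the natural ones to consider. Every finite-dimensional space of continuous functions that is invariant under changes of the time unit consists of combinations of the functions $t^s(\log t)^j$.

**Theorem 1.** *Let $V\subset\Theta$ be a nonempty open set on which these moments exist. Let $F$ and $g$ be closed forms such that $F(m(\theta))=g(\theta)$ for all $\theta\in V$. Then $F$ and $g$ are constant.*

By the law of large numbers, no closed-form function of the sample moments is therefore consistent for $\alpha$, $\phi$, $\mu$ or $\alpha\phi$ throughout any open set of parameters.

*Proof.* Choose a point of $V$ at which no ratio $(s_l-s_{l'})/\alpha$ with $l\neq l'$ is an integer. This excludes only countably many values of $\alpha$. Hold $\mu$ and $\alpha$ fixed and put
$$
z_{lj}(\phi)=\Gamma^{(j)}(\phi+s_l/\alpha).
$$
Differentiating $E_\theta T^s=\mu^{-s}\Gamma(\phi+s/\alpha)/\Gamma(\phi)$ with respect to $s$ gives $m(\theta)=M(z(\phi))$, where
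$$
M_{lj}(z)=\frac{\mu^{-s_l}}{z_{00}}\sum_{i=0}^j\binom ji(-\log\mu)^{j-i}\alpha^{-i}z_{li}.
$$

Since $M$ is rational, the function $G(\phi,z)=F(M(z))-g(\mu,\phi,\alpha)$ is a closed form. It vanishes along the curve $(\phi,z(\phi))$. By Lemma A2 of Appendix A, it vanishes on a full neighborhood of a point of that curve.

Now fix $\phi$ and $z_{00}$. Then $M$ is an invertible triangular affine map of the other coordinates. Hence $F$ is constant on an open set, and so it is constant everywhere. It follows that $g$ is constant too. ∎

The proof also explains why (4) is possible. It uses the exponent $s=\alpha$, for which $\Gamma(\phi+1)=\phi\Gamma(\phi)$ applies. When $\alpha$ is unknown, no fixed list of exponents can do this. We therefore let the unknown appear in the exponent.

## 4. Equations with a single root

### 4.1. Complete data

Let $c$ be differentiable and strictly convex, and consider the system
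$$
\overline{\zeta_\theta(y)\,\mathbf c(y)-\mathbf c'(y)}=0,\qquad \mathbf c(y)=(1,y,c(y))^\top.\tag{5}
$$
The first two equations give (4). In the third we may replace $c$ by
$$
\tilde c(y)=c(y)-\overline{c}-\overline{c'}\,(y-\bar y).
$$
Both $\tilde c$ and $\tilde c'$ have average zero. With $c_i=\tilde c(y_i)$, the third equation thus becomes
$$
\sum_{i=1}^nc_i\,t_i^\alpha=0.\tag{6}
$$
The choice $c(y)=y^2$ gives (1).

Suppose that the sample has at least three distinct values. Then $\tilde c'$ takes both signs and some $c_i$ is negative. Hence $\tilde c$ has exactly two zeros $r_1<r_2$, and it is negative exactly between them. Put
$$
\beta_i=\frac{y_i-r_1}{r_2-r_1},\qquad v=e^{\alpha(r_2-r_1)},\qquad H(v)=\sum_{i=1}^nc_iv^{\beta_i}.
$$
Equation (6) is then $H(v)=0$. Label the sample so that $y_n$ is its largest value.

**Theorem 2.** *The system (5) has at most one root in $\Theta$. It has one if and only if*
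$$
\sum_{i=1}^n c_iy_i<0\quad\text{and}\quad c_n>0.
$$
*In that case, Newton's iterates for $H$ decrease to the root when started at*
$$
v_0=\Big(c_n^{-1}\sum_{c_i<0}|c_i|\Big)^{1/(\beta_n-1)}.
$$

*Proof.* The numbers $c_i$ and $\beta_i(\beta_i-1)$ have the same sign, and they vanish only when $y_i\in\{r_1,r_2\}$. Therefore
$$
H''(v)=\sum_{i=1}^nc_i\beta_i(\beta_i-1)v^{\beta_i-2}>0.
$$
Since $H(1)=0$, there is at most one root $v^*>1$. It exists exactly when $H'(1)<0$ and $H$ is eventually positive.

The first condition is $\sum c_iy_i<0$. The second says that the nonzero coefficient with the largest $y_i$ is positive. Because some $c_i$ is negative, this means that $y_n>r_2$, or equivalently that $c_n>0$.

The negative terms of $H$ have $0<\beta_i<1$. Hence
$$
0=H(v^*)\ge c_n(v^*)^{\beta_n}-v^*\sum_{c_i<0}|c_i|,
$$
which gives $v^*\le v_0$. On $[v^*,\infty)$ the function $H$ is convex and increasing, so Newton's iterates decrease to $v^*$. ∎

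For equation (1), the zeros are $\bar y\pm\hat\sigma$. A positive root exists exactly when the logarithms have negative skewness and $y_n>\bar y+\hat\sigma$.

The likelihood equation for $\phi$ also comes from a convex test function. Define
$$
\tau_\phi(x)=\frac1{p_\phi(x)}\int_x^\infty\{z-\psi(\phi)\}\,p_\phi(z)\,dz.
$$
It is positive and satisfies
$$
(e^x-\phi)\tau_\phi-\tau_\phi'=x-\psi(\phi).\tag{7}
$$

**Lemma 2.** *The function $\tau_\phi$ is strictly convex.*

*Proof.* Let $\ell$ be affine. The function $(\tau_\phi-\ell)p_\phi$ tends to zero at both ends of the line. Its derivative is
$$
-p_\phi(x)\{x-\psi(\phi)-(e^x-\phi)\ell(x)+\ell'\}.
$$
The expression in braces is a nontrivial combination of $1$, $x$, $e^x$ and $xe^x$, so it has at most three zeros. By Rolle's theorem, $\tau_\phi-\ell$ has at most two zeros.

No three points of the graph are therefore collinear, and $\tau_\phi$ is strictly convex or strictly concave. A positive function on $\mathbb R$ cannot be strictly concave. ∎

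Given an initial value $\eta=(\mu^\circ,\phi^\circ,\alpha^\circ)\in\Theta$, put
$$
c_\eta(y)=\tau_{\phi^\circ}\big(\alpha^\circ(y+\log\mu^\circ)\big).
$$
We call (5) with $c=c_\eta$ the *frozen equations* for complete data. By Theorem 2 and Lemma 2, they have at most one root, whatever $\eta$ is. By (2) and (7), setting $\eta=\theta$ turns them into the likelihood equations.

### 4.2. Censored data

Now let $y_i$ be the logarithm of the observed time and $\delta_i$ the failure indicator. Put $b=\max_i y_i$ and $R(y)=\#\{i:y_i\ge y\}$. Let $S_\theta$ and $h_\theta=f_\theta/S_\theta$ be the survival and hazard functions of $Y$. Up to a constant, the log-likelihood is
$$
\sum_{i=1}^n\delta_i\log h_\theta(y_i)-\int_{-\infty}^bR\,h_\theta\,dy.
$$
With $w_\eta=\nabla\log h_\eta$, the *frozen equations* for censored data are
$$
U(\theta,\eta)=\sum_{i=1}^n\delta_iw_\eta(y_i)-\int_{-\infty}^bw_\eta\,R\,h_\theta\,dy=0.\tag{8}
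$$
Again, $\eta=\theta$ gives the likelihood equations. The bounds in Appendix B justify differentiation under the integral sign.

The next lemma transfers a property of $\zeta_\theta$ to the hazard, in the spirit of Glaser [16].

**Lemma 3.** *For every $\eta$, the weights $w_\eta=(w_1,w_2,w_3)^\top$ form a Chebyshev triple. On $(-\infty,b]$, the function $w_1$ lies between two positive constants. The ratio $\rho=w_2/w_1$ is strictly increasing, and $\rho(y)/y$ has a finite positive limit as $y\to-\infty$.*

*Proof.* The function $S_\eta w_\eta=S_\eta\nabla\log f_\eta-\nabla S_\eta$ tends to zero at $+\infty$ and has derivative $-S_\eta\nabla\zeta_\eta$. Hence
$$
w_\eta(y)=\frac1{S_\eta(y)}\int_y^\infty S_\eta\,\nabla\zeta_\eta\,dz.\tag{9}
$$
If a combination $a^\top w_\eta$ has $k$ zeros, Rolle's theorem, applied also beyond the last zero, gives $k$ zeros of $a^\top\nabla\zeta_\eta$. Thus $w_\eta$ inherits the Chebyshev property from $\nabla\zeta_\eta$.

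The first component of $\nabla\zeta_\eta$ is a positive multiple of $e^{\alpha^\circ y}$, and the second is $-\alpha^\circ$. By (9), $w_1$ is positive with a finite positive limit at $-\infty$, and $w_2(y)\sim\alpha^\circ y$ there. Finally, $\rho$ is injective by the Chebyshev property and tends to $-\infty$ at $-\infty$. It is therefore increasing. ∎

**Theorem 3.** *Suppose that some failure occurs before the largest observed time. For every $\eta\in\Theta$, the components of $U$ have the following properties.*

*(a) For each $(\phi,\alpha)$, the function $U_1$ is strictly decreasing in $\mu$ and has exactly one zero.*

*(b) With this zero substituted for $\mu$, and for each $\alpha$, the function $U_2$ is strictly decreasing in $\phi$ and has exactly one zero.*

*(c) With both zeros substituted, the function $U_3$ is strictly decreasing in $\alpha$.*

*Consequently (8) has at most one root in $\Theta$, and nested bisection finds it whenever it exists.*

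*Proof.* We have
$$
-\partial_\theta U=\int_{-\infty}^bw_\eta\,w_\theta^\top\,R\,h_\theta\,dy.
$$
By Lemmas 1 and 3, the leading principal minors $\Delta_1,\Delta_2,\Delta_3$ of this matrix never vanish. At $\theta=\eta$ they are Gram determinants. By continuity they are positive throughout $\Theta$.

Implicit differentiation shows that the derivatives in (a), (b) and (c) are
$$
-\Delta_1,\qquad-\Delta_2/\Delta_1,\qquad-\Delta_3/\Delta_2.
$$
It remains to show that the zeros in (a) and (b) exist.

Let $d=\sum_i\delta_iw_1(y_i)>0$. Since $1\le R\le n$ on $(-\infty,b]$, the integral $\int w_1Rh_\theta\,dy$ lies between two fixed positive multiples of $-\log S_\theta(b)$. The latter runs from $0$ to $\infty$ as $\mu$ does. This proves (a). It also shows that, at the zero of $U_1$,
$$
\varepsilon\le S_\theta(b)\le1-\varepsilon,\tag{10}
$$
where $\varepsilon>0$ does not depend on $\phi$.

At this zero, $d\nu_\phi=d^{-1}w_1Rh_\theta\,dy$ is a probability measure on $(-\infty,b]$. By (10), its density is at most $Kf_\theta$, with $K$ independent of $\phi$. Moreover,
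$$
\frac{U_2}{d}=\bar\rho-\int\rho\,d\nu_\phi,\qquad
\bar\rho=\frac1d\sum_i\delta_iw_1(y_i)\rho(y_i)<\rho(b).
$$
The strict inequality uses the assumption on the failures.

As $\phi\to0$, we have $\sup_y f_\theta=\alpha\phi^\phi e^{-\phi}/\Gamma(\phi)\to0$. The mass of $\nu_\phi$ therefore escapes to $-\infty$, and $\int\rho\,d\nu_\phi\to-\infty$.

As $\phi\to\infty$, we have $\operatorname{Var}_\theta Y=\psi'(\phi)/\alpha^2\to0$. Chebyshev's inequality and (10) give $E_\theta Y\to b$, so $\int(y-b)^2d\nu_\phi\to0$. Since $\rho$ is continuous and grows at most linearly on $(-\infty,b]$, we obtain $\int\rho\,d\nu_\phi\to\rho(b)$.

Thus $U_2$ changes sign, which proves (b). ∎

## 5. The effect of the initial values

Let the lifetimes be independent GG variables with parameter $\theta_0$. In the censored case, let the censoring times be independent and identically distributed on $(0,\infty]$, and independent of the lifetimes. Nothing else is assumed about their distribution.

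Write $\Phi_n(\eta)$ for the root of the frozen equations, in either the complete or the censored case. The fixed points of $\Phi_n$ are exactly the roots of the likelihood equations. Starting from $\theta^{(0)}$, define
$$
\theta^{(k+1)}=\Phi_n(\theta^{(k)}).
$$

**Theorem 4.** *Let $\mathcal C\subset\Theta$ be a compact box with $\theta_0$ in its interior. With probability tending to one, $\Phi_n$ is defined on all of $\mathcal C$, the likelihood equations have exactly one root $\hat\theta$ in $\mathcal C$, and*
$$
|\theta^{(k)}-\hat\theta|\le\lambda_n^k\,|\theta^{(0)}-\hat\theta|\quad\text{for all }k\ge1\text{ and all }\theta^{(0)}\in\mathcal C,\tag{11}
$$
*where $\lambda_n=O_p(n^{-1/2})$. Moreover, $\sqrt n(\hat\theta-\theta_0)$ converges in distribution to $N(0,I(\theta_0)^{-1})$, where $I$ is the Fisher information of one observation.*

*Proof.* Both systems have the form $\bar u(\theta,\eta)=0$, where $\bar u$ is the average of
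$$
u=\zeta_\theta(y)\mathbf c_\eta(y)-\mathbf c_\eta'(y)
\qquad\text{or}\qquad
u=\delta w_\eta(y)-\int_{-\infty}^yw_\eta h_\theta\,dz,
$$
with $\mathbf c_\eta=(1,y,c_\eta)^\top$. Let $\bar G(y)$ be the probability that the log censoring time is at least $y$. We use three facts.

(i) On compact sets of $(\theta,\eta)$, the function $u$ and its derivatives up to order two have a square-integrable bound. This is proved in Appendix B.

(ii) $E\,u(\theta_0,\eta)=0$ for *every* $\eta$. For complete data this is (3). For censored data, both terms of $u$ have expectation $\int w_\eta\bar Gf_{\theta_0}\,dy$.

(iii) The matrix $A(\eta)=E\,\partial_\theta u(\theta_0,\eta)$ is nonsingular for *every* $\eta$. In the two cases it equals
$$
\int\mathbf c_\eta(\nabla\zeta_{\theta_0})^\top f_{\theta_0}\,dy
\qquad\text{and}\qquad
-\int w_\eta w_{\theta_0}^\top\,\bar Gf_{\theta_0}\,dy,
$$
so Lemmas 1–3 apply.

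The rest of the argument is standard. A class of functions that is Lipschitz in a bounded finite-dimensional parameter, with a square-integrable bound, is Donsker [17, Example 19.7]. By (i) and (ii), the quantities
$$
\bar u(\theta_0,\eta),\qquad\partial_\eta\bar u(\theta_0,\eta),\qquad\partial_\theta\bar u(\theta_0,\eta)-A(\eta)
$$
are therefore $O_p(n^{-1/2})$ uniformly on $\mathcal C$. The second derivatives of $\bar u$ are uniformly bounded by an average of integrable variables. By (iii) and continuity, $A(\eta)^{-1}$ is bounded on $\mathcal C$.

Choose a sufficiently small fixed ball about $\theta_0$. With probability tending to one, for all $\eta\in\mathcal C$ simultaneously, the map
$$
\theta\mapsto\theta-A(\eta)^{-1}\bar u(\theta,\eta)
$$
is a contraction of this ball into itself with constant $1/2$. Its fixed point lies within $2|A(\eta)^{-1}\bar u(\theta_0,\eta)|$ of $\theta_0$. By Theorem 2 or Theorem 3, this point is the only root in $\Theta$. Hence
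$$
\sup_{\eta\in\mathcal C}|\Phi_n(\eta)-\theta_0|=O_p(n^{-1/2}).
$$

The derivative of $\Phi_n$ is $-(\partial_\theta\bar u)^{-1}\partial_\eta\bar u$, evaluated at $(\Phi_n(\eta),\eta)$. By the bounds above, its norm has supremum $\lambda_n=O_p(n^{-1/2})$ on $\mathcal C$. With probability tending to one, $\Phi_n$ is thus a contraction of $\mathcal C$ into itself. This gives $\hat\theta$ and (11).

Finally, $\hat\theta$ is a consistent root of the likelihood equations. Its limit law follows from [17, Theorem 5.41], whose conditions hold by (i)–(iii). ∎

Thus $\theta^{(1)}$ is $\sqrt n$-consistent and $\theta^{(2)}$ is efficient. More generally, $\theta^{(k)}-\hat\theta=O_p(n^{-k/2})$.

The initial value may depend on the data and need not be consistent. It only has to remain in compact subsets of $\Theta$ with high probability. This covers a fixed guess, and also the random $U(0,5)$ values that performed poorly in the simulations of [4]. By contrast, the classical one-step correction is justified for consistent initial values [17, Section 5.7].

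Facts (i)–(iii) also hold for the fixed test function $c(y)=y^2$. The estimator given by (1) and (4) is therefore $\sqrt n$-consistent. By (11), one further pass makes it efficient. For complete data, no initial value is needed at all.

## 6. A numerical analysis

Let $\tilde\alpha$ be the root of (1). The law of $\tilde\alpha/\alpha$ depends only on $\phi$ and $n$, so we take $\alpha=\mu=1$. Put $q(y)=(y-\kappa_1)^2-\kappa_2$. At the true value, the left side of (1), divided by $n$, equals
$$
\overline{(t-\phi)q(y)-q'(y)}+o_p(n^{-1/2}).
$$
By (3), each summand has variance $E[Tq(Y)^2]+E[q'(Y)^2]$. The limiting slope in $\alpha$ is $E[TYq(Y)]=2\kappa_2+\phi\kappa_3$. Evaluating the variance by (3) once more shows that $\sqrt n(\tilde\alpha/\alpha-1)$ has asymptotic variance
$$
V=\frac{\phi(\kappa_4+2\kappa_2^2)+4\kappa_3+4\kappa_2}{(2\kappa_2+\phi\kappa_3)^2}.
$$

For maximum likelihood, and hence for our efficient estimator, inverting the information matrix gives
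$$
V_{\rm ML}=\frac{\phi\kappa_2-1}{\phi^2\kappa_2^2-\kappa_2-1}.
$$
For the log-moment estimator [7], the delta method gives
$$
V_{\rm LM}=\frac{\kappa_4^2(\kappa_4+2\kappa_2^2)-2\kappa_3\kappa_4(\kappa_5+6\kappa_2\kappa_3)+\kappa_3^2(\kappa_6+9\kappa_2\kappa_4+9\kappa_3^2+6\kappa_2^3)}{(3\kappa_3^2-2\kappa_2\kappa_4)^2}.
$$

**Table 1.** Asymptotic variances evaluated from these formulas, with efficiencies in parentheses.

| $\phi$ | $V_{\rm ML}$ | Equation (1) | Log-moments |
|---|---|---|---|
| 0.5 | 9.57 | 12.03 (79.6%) | 124.3 (7.7%) |
| 1 | 10.59 | 11.30 (93.7%) | 43.2 (24.5%) |
| 2 | 15.40 | 15.58 (98.8%) | 30.3 (50.8%) |
| 5 | 32.57 | 32.60 (99.9%) | 41.3 (79.0%) |

At the tabulated values $\phi\ge1$, equation (1) loses little information, although it uses no special function. Its efficiency tends to zero as $\phi\to0$, so the second pass matters for small $\phi$.

## 7. Concluding remarks

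Closed-form moment estimation for the GG distribution stops at two parameters. The third needs a numerical search, but this search can be made free of multiple roots without loss of efficiency, also under right censoring.

Our results have limits. The equations may have no root in a given sample, as may the likelihood equations. Uniqueness holds for every sample, whereas convergence of the repeated passes is proved only with probability tending to one. We have not studied small-sample accuracy. Finally, Theorem 1 concerns moments with fixed exponents. We do not know whether it extends to exponents chosen from the data or to averages of arbitrary functions.

## Appendix A

Let $a_0,\dots,a_L$ be complex numbers, no two of which differ by an integer. The first lemma is a known extension of Hölder's theorem; see [18] for general results. The second is in the spirit of Ostrowski [14]. We prove both in the form needed here.

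**Lemma A1.** *The functions $\psi^{(j)}(x+a_l)$, for $j\ge0$ and $0\le l\le L$, are algebraically independent over $\mathbb C(x)$.*

*Proof.* Let $v=(v_i)$ list finitely many of these functions. Then $v(x+1)=v(x)+b(x)$, where $b_i(x)=(-1)^jj!\,(x+a_l)^{-j-1}$.

Suppose that $P(x,v)=0$ for a nonzero polynomial $P(x,X)$ in $X$ with coefficients in $\mathbb C(x)$. Choose $P$ with the least possible leading monomial in graded lexicographic order, and with leading coefficient $1$. The difference
$$
P(x+1,X+b(x))-P(x,X)
$$
also vanishes at $X=v$. If nonzero, it would have a smaller leading monomial, so it is zero.

The partial derivatives of $P$ with respect to $X$ have the same invariance. One of them, possibly $P$ itself, has degree one, say $e_0(x)+\sum_ie_i(x)X_i$. Invariance makes each $e_i$ with $i\ge1$ periodic, hence constant, and gives
$$
\sum_ie_ib_i(x)=e_0(x)-e_0(x+1).
$$
On the right side, the partial fraction coefficients of any given order at the points of $-a_l+\mathbb Z$ sum to zero. On the left side, this sum is a nonzero multiple of a single $e_i$. Hence all $e_i$ with $i\ge1$ vanish, a contradiction. ∎

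**Lemma A2.** *Consider the curve $z_{lj}=\Gamma^{(j)}(x+a_l)$. Let $G(x,z)$ be a closed form in $x$ and the variables $z_{lj}$ with $j\le J$, defined near a point of this curve. If $G$ vanishes along the curve, then $G=0$.*

*Proof.* Suppose that $G\ne0$. Then some partial derivative of $G$ does not vanish identically along the curve. Replacing $G$ by a suitable derivative, we may assume that $G$ vanishes along the curve while one of its first derivatives does not.

Write $\partial_{lj}=\partial/\partial z_{lj}$, and let
$$
D=\partial_x+\sum_{l,j}z_{l,j+1}\partial_{lj}
$$
be the total derivative. Every $D^iG$ vanishes along the curve. Taking $i=1$ shows that some $\partial_{pq}G$ does not vanish identically along it. Fix such a $p$, and take $q$ as large as possible.

We have $\partial_{pj}D=D\partial_{pj}+\partial_{p,j-1}$ for $j\geq1$. Induction on $i$ gives, along the curve,
$$
\partial_{pj}D^iG=0\quad(j>q+i),\qquad\partial_{p,q+i}D^iG=\partial_{pq}G\ne0.\tag{12}
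$$

Let $\mathbb K$ be the field generated by the restrictions to the curve of the variables $z_{lj}$ with $j\le J$ and of all partial derivatives of $G$. Restriction cannot increase transcendence degree, so $\mathbb K$ has finite transcendence degree $e$ over $\mathbb C$.

For $N>J$, let $\mathbb K_N$ be obtained from $\mathbb K$ by adjoining the $(L+1)N$ functions $\Gamma^{(j)}(x+a_l)$ with $J<j\le J+N$. The relations $D^iG=0$, for $J<i\le N$, are polynomial equations over $\mathbb K$ in these functions. By (12), their Jacobian with respect to the variables $z_{p,q+i}$ is triangular with nonzero diagonal.

In characteristic zero, the transcendence degree of $\mathbb K_N$ over $\mathbb K$ is the dimension of the space of $\mathbb K$-derivations of $\mathbb K_N$. The relations impose $N-J$ independent linear conditions on the values of such a derivation at the adjoined functions. Hence
$$
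\operatorname{trdeg}_{\mathbb C}\mathbb K_N\le e+(L+1)N-(N-J).
$$
But $\mathbb K_N$ contains $\psi^{(j)}(x+a_l)$ for all $l$ and all $j<J+N$. By Lemma A1, its transcendence degree is at least $(L+1)(J+N)$. These bounds are incompatible for large $N$. ∎

## Appendix B

We show that, uniformly on compact sets of parameters, $h_\theta$ and all derivatives of $c_\eta$ and $\log h_\theta$ have moderate growth. We also show that $h_\theta(y)\le Ke^{y/K}$ for $y\le0$. Since $x=\alpha(y+\log\mu)$, it suffices to bound derivatives with respect to $\phi$ and $x$.

For $x\ge0$, put $Q=\exp\{\phi v-e^x(e^v-1)\}$. Then
$$
\frac{\alpha}{h_\theta}=\int_0^\infty Q\,dv,\qquad
\tau_\phi(x)=\int_0^\infty\{x+v-\psi(\phi)\}\,Q\,dv.
$$
We have $Q\le\exp(\phi v-e^v+1)$, and each differentiation contributes a factor of order at most $e^{x+v}$. Restricting the first integral to $v\le e^{-x}$ shows that it is at least $e^{1-e}e^{-x}$. All the required quantities are therefore $O(e^{Kx})$.

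For $x\le0$, we have
$$
\tau_\phi(x)=\int_0^\infty\{\psi(\phi)-x+v\}\exp\{-\phi v+e^x(1-e^{-v})\}\,dv
$$
and
$$
\log h_\theta=\log\alpha+\phi x-e^x-\log\int_x^\infty e^{\phi z-e^z}dz.
$$
The last integral is bounded away from zero and has bounded derivatives. All derivatives of $\tau_\phi$ and $\log h_\theta-\log\alpha$ are therefore $O(1+|x|)$, and $h_\theta=O(e^{\phi x})$.

These bounds give fact (i) in the proof of Theorem 4 for complete data. For censored data, let $Y$ be the logarithm of the true lifetime. The observed value satisfies $y\le Y$, with equality when $\delta=1$. Both terms of $u$, and their derivatives, are thus bounded by $K(1+|Y|^K+e^{KY})$. This bound is square integrable whatever the censoring distribution is. ∎
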